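\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\CC}{\mathbb C}
\newcommand{\DD}{\mathbb D}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{On the minimal size of affine multiparameter formulations for critical points of eigencurves}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Plestenjak obtained the zero-group-velocity (ZGV) points of an $n\times n$ pencil $A+\lambda B+\mu C$ from a two-parameter eigenvalue problem with equations of sizes $n$ and $2n-1$. We prove that neither size can be reduced if the matrices are affine in the entries of $A$ and $B$ and the ZGV points are to be exact, isolated eigenvalues. Moreover, for generic parameter values, the second equation of every such problem of minimal size is, up to transposition, one of Plestenjak's projections. The lower bounds persist for Hermitian pencils. If the ZGV points are to be simple eigenvalues, size $2n-1$ is needed even for real symmetric pencils.

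Under the same assumptions of affine dependence and simplicity, the minimal sizes for nondegenerate eigenvalues of multiplicity $k$ of a $k$-parameter pencil are $j(n-1)+1$, $j=1,\ldots,k$. Approximations can be obtained from $k$ equations of size $n$. In comparison, exactness enlarges the operator determinants by a factor that tends to $k!$ as $n\to\infty$.
\end{abstract}

\section{Introduction}

Let $A,B,C\in\CC^{n\times n}$, where $n\ge2$, and write
\[
M=A+\lambda B+\mu C .
\]
The equation $\det M=0$ defines the eigencurves of the pencil. A point $(\lambda,\mu)$ is a \emph{zero-group-velocity (ZGV) point} if $\mu$ is a simple eigenvalue and the branch $\mu(\lambda)$ through it has zero derivative. Equivalently \cite[Sec.~2]{P},
\[
\rank M=n-1,\qquad y^TBx=0,\qquad y^TCx\ne0,
\]
where $x$ and $y$ are nonzero vectors with $Mx=0$ and $y^TM=0$. A generic pencil has $n(n-1)$ such points.

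Several global methods find them among the eigenvalues of a two-parameter eigenvalue problem (2EP)
\begin{equation}\label{eq:2ep}
W_1(\lambda,\mu)x_1=0,\qquad W_2(\lambda,\mu)x_2=0
\end{equation}
with square matrices of sizes $m_1\le m_2$. A linear 2EP is solved through its operator determinants, which have size $m_1m_2$, so a dense method costs $\mathcal O(m_1^3m_2^3)$.

With $W_1=M$, the second equation has been reduced in several steps. For $B=I$, Muhi\v{c} and Plestenjak \cite{MP} used size $3n$. Hochstenbach, Mehl and Plestenjak \cite{HMP} used the $2n\times2n$ matrix
\begin{equation}\label{eq:T}
T=\begin{bmatrix}M&0\\B&M\end{bmatrix},
\end{equation}
which gives a singular 2EP. Plestenjak \cite[Thm.~4.2]{P} showed for generic pencils that one can take
\begin{equation}\label{eq:proj}
W_2=U^TTV,\qquad U,V\in\CC^{2n\times(2n-1)},
\end{equation}
with generic $U$ and $V$. The method of fixed relative distance (MFRD) of Jarlebring, Kvaal and Michiels \cite{JKM} needs only the $n\times n$ matrix $W_2=M+\delta\lambda B$, but returns approximations. We ask whether the sequence $3n$, $2n$, $2n-1$ can be continued towards $n$ without losing exactness.

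The dependence on the data has to be restricted in some way. By Dixon's theorem \cite{Dixon}, $\partial_\lambda\det M$ is the determinant of a pencil of size $n-1$, but finding this pencil is itself a nonlinear problem. We adapt the model of uniform determinantal representations of Boralevi et al.\ \cite{BDDHP}.

\begin{definition}
A matrix $W(A,B;\lambda,\mu)$ is \emph{affine} if its entries are affine functions of the entries of $A$ and $B$, with coefficients analytic in $(\lambda,\mu)$. The matrix $C$ is regarded as fixed and may enter in any way.
\end{definition}

\begin{definition}\label{def:exact}
Let $(\lambda_0,\mu_0)$ be a ZGV point of $A_0+\lambda B_0+\mu C$. The 2EP \eqref{eq:2ep} with affine $W_1,W_2$ is \emph{exact} at this point if:
\begin{enumerate}
\item[a)] for all $(A,B)$ near $(A_0,B_0)$, every ZGV point near $(\lambda_0,\mu_0)$ satisfies $\det W_1=\det W_2=0$;
\item[b)] for $(A,B)=(A_0,B_0)$, the point $(\lambda_0,\mu_0)$ is an isolated solution of these two equations in $\CC^2$.
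\end{enumerate}
An eigenvalue is \emph{simple} if the Jacobian of the determinants with respect to the parameters is nonsingular there.
\end{definition}

Exactness is required only near one point of one pencil. Spurious eigenvalues are allowed, and the ZGV point may be an eigenvalue of any multiplicity. For a generic pencil and generic $U,V$, the pair $M$, $U^TTV$ is exact at all ZGV points, see also Theorem~\ref{thm:upper}. Our main result is that this pair cannot be improved.

\begin{theorem}\label{thm:main}
Let \eqref{eq:2ep} have affine matrices and be exact at a ZGV point $(\lambda_0,\mu_0)$.
\begin{enumerate}
\item[1)] We have $m_1\ge n$ and $m_2\ge2n-1$, and thus $m_1m_2\ge2n^2-n$.
\item[2)] Let $m_1=n$ and $m_2=2n-1$. For each $(\lambda,\mu)$ near $(\lambda_0,\mu_0)$ and outside a proper analytic subset, $W_2$ or $W_2^T$ has the form \eqref{eq:proj}. The matrices $U$ and $V$ may depend on $(\lambda,\mu)$, but not on $A$ or $B$.
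\end{enumerate}
\end{theorem}

We know of no earlier lower bound for this problem beyond the count $m_1m_2\ge n(n-1)$. The bounds in \cite{BDDHP} and the bounds on determinantal complexity in \cite{MR,LMR} concern a prescribed determinant, whereas here only a part of its zero set is prescribed. The key step for Theorem~\ref{thm:main} is a variant of Dieudonn\'e's bound \cite{Dieu} for spaces of singular matrices. For higher multiplicities we use the Hessian argument of Mignon and Ressayre \cite{MR}.

Section~\ref{sec:main} proves the lower bound and extends it to singular and rectangular problems. Section~\ref{sec:aux} collects some tools, and Section~\ref{sec:unique} proves uniqueness. Section~\ref{sec:k} determines the minimal sizes for eigenvalues of multiplicity $k$. Structured problems are treated in Section~\ref{sec:app}, with the proof for symmetric pencils in the appendix.

\section{Main properties}\label{sec:main}

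For fixed $(\lambda,\mu)$ the map $(A,B)\mapsto(M,B)$ is an affine bijection, so we take $M$ and $B$ as independent variables. We define
\[
X=\{(M,B):\rank M=n-1\},\qquad Z=\{(M,B)\in X: y^TBx=0\}.
\]
Both sets are vector bundles over the variety of matrices of rank $n-1$. They are therefore smooth and irreducible, and $Z$ is a hypersurface in $X$.

For an affine subspace $\Lambda$ of pairs $(M,B)$, let $\Lambda_0$ be its projection to the first component. The fibres of this projection are translates of one linear space of matrices $B$. We denote by $G$ the space of linear forms in $B$ that vanish on this linear space. Then
\begin{equation}\label{eq:codim}
\codim\Lambda=n^2-\dim\Lambda_0+\dim G .
\end{equation}

\begin{lemma}\label{lem:sub}
Let $\Lambda$ be an affine subspace through $z=(M_0,B_0)\in Z$ such that all points of $\Lambda\cap X$ near $z$ belong to $Z$. Then $\codim\Lambda\ge2n-1$.
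\end{lemma}

\begin{proof}
Let $N$ be an irreducible component through $M_0$ of the set of matrices of rank $n-1$ in $\Lambda_0$. Near $M_0$ this set is given by one equation, so $\dim N\ge\dim\Lambda_0-1$.

If $M\in N$ is near $M_0$, the fibre of $\Lambda$ over $M$ contains an open set of points near $z$. The function $y^TBx$ vanishes at these points, and hence on the whole fibre. Thus the form $B\mapsto y^TBx$ belongs to $G$. By irreducibility this holds for all $M\in N$, and we obtain a regular map
\[
\gamma:N\to\mathbb P(G),\qquad M\mapsto[\,B\mapsto y^TBx\,].
\]
The value of $\gamma$ determines the directions of $x$ and $y$. Each fibre of $\gamma$ therefore lies in a space $\{M:Mx=0,\ y^TM=0\}$ of dimension $(n-1)^2$. It follows that
\begin{equation}\label{eq:chain}
\dim\Lambda_0-1\le\dim N\le(n-1)^2+\dim G-1,
\end{equation}
and \eqref{eq:codim} gives the claim.
\end{proof}

\begin{theorem}\label{thm:det}
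Let $W(M,B)$ be an $m\times m$ matrix with affine entries such that $\det W$ vanishes on $Z$ but not on all of $X$. Then $m\ge2n-1$.
\end{theorem}

\begin{proof}
The zero set of $\det W$ in $X$ is a hypersurface, and $Z$ is one of its irreducible components. We choose $z\in Z$ outside the other components and a nonzero $\xi\in\ker W(z)$. The affine subspace
\begin{equation}\label{eq:Lam}
\Lambda=\{(M,B):W(M,B)\xi=0\}
\end{equation}
contains $z$ and has codimension at most $m$. Since $\det W$ vanishes on $\Lambda$, the points of $\Lambda\cap X$ near $z$ lie in $Z$. Now Lemma~\ref{lem:sub} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 1)]
Fix $(\lambda,\mu)$ near $(\lambda_0,\mu_0)$. The condition $y^TCx\ne0$ is open, so by a) each $\det W_i$ vanishes on a nonempty open subset of $Z$, and hence on $Z$.

If $m_i\le2n-2$, Theorem~\ref{thm:det} shows that $\det W_i$ vanishes on $X$ for all these $(\lambda,\mu)$. It then vanishes along the eigencurve through $(\lambda_0,\mu_0)$. By b) this cannot happen for both equations, so $m_2\ge2n-1$.

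If $m_1<n$, the same argument shows that $\det W_1$ is divisible by $\det M$. Its degree in $(M,B)$ is less than $n$, so it is identically zero. What remains is one analytic equation in two variables, which has no isolated solutions. This contradicts b).
\end{proof}

Formulations based on a drop of rank obey the same bound.

\begin{corollary}\label{cor:rank}
Let $W$ be an affine matrix of any shape. Suppose that $\rank W\le r$ at all ZGV points in condition a) of Definition~\ref{def:exact}, and that $(\lambda_0,\mu_0)$ is isolated among the points of its eigencurve where $\rank W\le r$. Then $r\ge2n-2$.
\end{corollary}

\begin{proof}
All minors of order $r+1$ vanish on $Z$. If $r+1\le2n-2$, they vanish on $X$ by Theorem~\ref{thm:det}, and thus along the eigencurve.
\end{proof}

A square affine matrix that is singular along the eigencurve and detects ZGV points by a further drop of rank must therefore have size at least $2n$, the size of \eqref{eq:T}. Likewise, an exact affine rectangular 2EP of size $(m+1)\times m$ must have $m\ge2n-1$. In the linear case the associated matrices in \cite{HKP} have size $\binom{m+1}2$, which is again at least $2n^2-n$.

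\section{Auxiliary results}\label{sec:aux}

We use two classical facts. First, in a linear space of matrices of rank at most one, either all columns or all rows are multiples of one fixed vector. Second, by Frobenius \cite{Frob}, a linear map on $\CC^{n\times n}$ that multiplies the determinant by a nonzero constant has the form $M\mapsto SMR$ or $M\mapsto SM^TR$. We write $\mathcal K_x=\{M:Mx=0\}$.

\begin{lemma}\label{lem:eq}
Suppose that $\codim\Lambda=2n-1$ in Lemma~\ref{lem:sub}. Then $\Lambda_0$ contains a nonsingular matrix. Moreover, either $\dim G=1$ or, possibly after transposing $M$ and $B$,
\begin{equation}\label{eq:type}
G=\{B\mapsto v^TBx:v\in\CC^n\}\quad\text{and}\quad\mathcal K_x\subset\Lambda_0,
\end{equation}
where $x$ spans $\ker M_0$.
\end{lemma}

\begin{proof}
Both inequalities in \eqref{eq:chain} are equalities. The first equality gives the first claim. The second shows that $\gamma$ has a dense image, so all elements of $G$ have rank at most one. Up to transposition, $G=\{B\mapsto v^TBx:v\in Y\}$ for a subspace $Y$ of dimension $d=\dim G$.

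The variety $N$ is contained in
\[
N_Y=\bigcup_{0\ne y\in Y}\{M:Mx=0,\ y^TM=0\},
\]
which is irreducible of dimension at most $(n-1)^2+d-1=\dim N$. Hence $N$ is dense in $N_Y$, and $N_Y\subset\Lambda_0$. If $d\ge2$, the affine span of $N_Y$ is $\mathcal K_x$, so $\mathcal K_x\subset\Lambda_0$. Being a component, $N$ is then dense in $\mathcal K_x$. Thus $(n-1)^2+d-1=n^2-n$, that is, $d=n$.
\end{proof}

\begin{lemma}\label{lem:lin}
Let $J(M)$ and $F(M)$ be matrices whose entries are affine in $M\in\CC^{n\times n}$.
\begin{enumerate}
\item[a)] If $J(M)x=0$ whenever $Mx=0$, then $J(M)=PM$ for a constant $P$.
\item[b)] If $y^TF(M)x=0$ whenever $Mx=0$ and $y^TM=0$, then $F(M)=SM+MR$ for constant $S$ and $R$.
\end{enumerate}
\end{lemma}

\begin{proof}
Taking $M=0$ shows that both maps are linear. In a), the choice $x=e_i$ gives $J(M)e_i=P_iMe_i$ for a constant $P_i$. The choice $x=e_i+e_j$ then gives $P_i=P_j$.

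In b), the form $\tr(\adj(M)F(M))$ of degree $n$ vanishes on all singular matrices, so it equals $c\det M$ for a constant $c$. Therefore $\det(e^{tF}M)=e^{ct}\det M$. By the theorem of Frobenius, the one-parameter group $e^{tF}$ consists of two-sided multiplications, and its generator has the stated form.
\end{proof}

The next lemma is the argument of \cite{MR}, applied to a submanifold of the determinantal hypersurface.

\begin{lemma}\label{lem:hess}
Let $s_0,\ldots,s_{k-1}$ be analytic functions that vanish at $z$ and have independent differentials there. Let $W$ be an $m\times m$ matrix with affine entries whose determinant vanishes on their common zero set near $z$. If
\[
d(\det W)=\textstyle\sum_i\varphi_i\,ds_i\ne0\quad\text{at }z,
\]
then the quadratic form $\sum_i\varphi_i\,d^2s_i$ has rank at most $2(m-1)$ on $\bigcap_i\ker ds_i$.
\end{lemma}

\begin{proof}
Locally $\det W=\sum_i h_is_i$ with $h_i(z)=\varphi_i$. On the given subspace the quadratic form is thus the Hessian of $\det W$. Since $d(\det W)\ne0$, the matrix $W(z)$ has rank $m-1$, and we may assume that $W(z)=\operatorname{diag}(0,I)$. Let $(w_{ij})$ be the increment of $W$. On the subspace we have $w_{11}=0$, and the quadratic term of the determinant is $-\sum_{i=2}^m w_{1i}w_{i1}$.
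\end{proof}

\section{Two-parameter problems of minimal size}\label{sec:unique}

\begin{theorem}\label{thm:unique}
If $m=2n-1$ in Theorem~\ref{thm:det}, then $W$ or $W^T$ equals $U^TTV$ for constant $U,V\in\CC^{2n\times(2n-1)}$.
\end{theorem}

\begin{proof}
Some minor of order $m-1$ is not identically zero on $Z$. Otherwise all of them would vanish on $X$ by Theorem~\ref{thm:det}, and so would $\det W$. Let $Z^\circ\subset Z$ be a nonempty Zariski open set on which $\rank W=m-1$ and which avoids the other components of the zero set of $\det W$ in $X$.

For $z\in Z^\circ$ let $\xi(z)$ span $\ker W(z)$. The subspace \eqref{eq:Lam} satisfies the assumptions of Lemma~\ref{lem:eq}. Writing $W=W_0(M)+L(B)$ with $L$ linear, we have
\[
G(z)=\{B\mapsto\zeta^TL(B)\xi(z):\zeta\in\CC^m\}.
\]
We shrink $Z^\circ$ so that $\dim G(z)$ is constant.

\emph{1) The null vectors are dense.} The spaces $G(z)$ contain the forms $y^TBx$ for a dense set of pairs $(x,y)$, so their sum has dimension $n^2$. At most $m$ of the vectors $\xi(z)$ span all the others, so this dimension is at most $m\dim G(z)$. Since $n^2>2n-1$, the case $\dim G(z)=1$ is excluded.

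The two remaining types of $G(z)$ define closed subsets of the irreducible set $Z^\circ$, so one type occurs throughout. Replacing $W(M,B)$ by $W(M^T,B^T)$ if necessary, we may assume \eqref{eq:type}. This replacement accounts for the alternative $W^T$, because $T(M^T,B^T)^T$ is obtained from $T(M,B)$ by swapping block rows and block columns.

Each fibre of $z\mapsto[\xi(z)]$ lies in a set $\Lambda\cap X$ of codimension $2n$, while $Z$ has codimension $2$. The image thus has dimension at least $2n-2=m-1$. Hence the multiples of the vectors $\xi(z)$ are dense in $\CC^m$.

\emph{2) The dependence on $B$.} By \eqref{eq:type}, $L(B)\xi(z)=\beta(z)Bx(z)$ with $\beta(z)\in\CC^{m\times n}$ of rank $n$. By density, all values of the linear map
\[
\xi\mapsto L(\cdot)\xi\in\CC^{m\times n}\otimes\CC^n
\]
have rank at most one. The direction of $x(z)$ is not constant, so the direction of $\beta(z)$ is. We obtain $L(B)=\beta B\Gamma$ with constant $\beta$ and $\Gamma$, where $\Gamma\xi(z)$ is a nonzero multiple of $x(z)$. Both matrices have rank $n$. After multiplication by constant nonsingular matrices,
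\[
W=\begin{bmatrix}B+F(M)&H(M)\\J_1(M)&J_2(M)\end{bmatrix},\qquad
\xi(z)=\begin{bmatrix}x\\\omega\end{bmatrix}.
\]

\emph{3) The dependence on $M$.} The inclusion $\mathcal K_x\subset\Lambda_0$ gives $J_1(M)x+J_2(M)\omega=0$ for $M\in\mathcal K_x$. By density this holds for all $x\ne0$ and all $\omega$. Hence $J_2$ vanishes on all singular matrices, so $J_2=0$. Lemma~\ref{lem:lin} then gives $J_1(M)=PM$.

Let $z=(M_0,B_0)\in Z^\circ$ and let $M\in\mathcal K_x$ be near $M_0$. There is a matrix $B$ near $B_0$ with $Bx=-F(M)x-H(M)\omega$. Then $(M,B)\in\Lambda\cap X$, and therefore $y^TBx=0$. In other words,
\[
\adj(M)\big(F(M)x+H(M)\omega\big)=0 .
\]
This polynomial identity extends to all $M\in\mathcal K_x$, and by density to all $x\ne0$ and $\omega$. Thus $y^TH(M)=0$ and $y^TF(M)x=0$ for all matrices of rank $n-1$ and their null vectors. By continuity the same holds for all singular matrices.

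Lemma~\ref{lem:lin}, with a) applied in transposed form, gives $H(M)=MQ$ and $F(M)=SM+MR$. We conclude that
\[
W=\begin{bmatrix}S&I\\P&0\end{bmatrix}
\begin{bmatrix}M&0\\B&M\end{bmatrix}
\begin{bmatrix}I&0\\R&Q\end{bmatrix}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 2)]
Since $n\le2n-2$, the function $\det W_1$ vanishes along the eigencurve. By b), $\det W_2$ does not. The parameters $(\lambda,\mu)$ for which $\det W_2$ vanishes on all of $X$ therefore form a proper analytic subset. Outside this subset we apply Theorem~\ref{thm:unique}.
\end{proof}

\section{Eigenvalues of higher multiplicity}\label{sec:k}

Let $2\le k\le n$, and let now
\[
M=A+\lambda B+\mu_1C_1+\cdots+\mu_{k-1}C_{k-1},\qquad
\det(M+tB)=\sum_ic_it^i,
\]
where the matrices $C_i$ are fixed. Affine matrices and simple eigenvalues are defined as before. We denote by $\Sigma_j\subset\CC^k$ the set of parameters $(\lambda,\mu)$ with $c_0=\cdots=c_{j-1}=0$.

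\begin{definition}
A point of $\Sigma_k$ is a \emph{nondegenerate $k$-fold point} if $\rank M=n-1$ and the Jacobian of $(c_0,\ldots,c_{k-1})$ with respect to $(\lambda,\mu)$ is nonsingular.
\end{definition}

Since $\partial_\lambda c_i=(i+1)c_{i+1}$, we have $c_k\ne0$ at such a point, so $\lambda$ has a single Jordan block of size $k$. For $k=2$ these are the ZGV points at which $\lambda$ is exactly double. An example for any $k$ is the origin for $B=I$, $C_i=e_ke_i^T$ and $A=J_k\oplus I$, where $J_k$ is the upper triangular nilpotent Jordan block. For a local method that computes such points, see \cite{Mail}.

We use the following coordinates near a nondegenerate $k$-fold point. By the Weierstrass form we may assume that at this point $M+tB=P_1(t)\oplus P_2(t)$. Here $P_1(t)$ is $J_k+tI$ with its rows in reverse order, and $P_2(0)$ is nonsingular. For nearby $(M,B)$ we write
\begin{equation}\label{eq:schur}
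M+tB=\begin{bmatrix}a&u^T\\v&D\end{bmatrix},\qquad
s(t)=a-u^TD^{-1}v=\sum_is_it^i,
\end{equation}
where $D(t)$ has size $n-1$ and $D(0)$ is nonsingular. As $\det(M+tB)=s(t)\det D(t)$, the vectors $(s_0,\ldots,s_{k-1})$ and $(c_0,\ldots,c_{k-1})$ differ by a nonsingular triangular factor.

\subsection{Projected problem}

Let $T_j$ be the $jn\times jn$ block bidiagonal matrix with $M$ on the diagonal and $B$ below it. This is the classical matrix that describes Jordan chains \cite{GLR}. Extending \eqref{eq:proj}, we consider the $k$-parameter eigenvalue problem
\begin{equation}\label{eq:mep}
U_j^TT_jV_j\,x_j=0,\qquad U_j,V_j\in\CC^{jn\times(j(n-1)+1)},\qquad j=1,\ldots,k.
\end{equation}

\begin{theorem}\label{thm:upper}
All points of $\Sigma_k$ are eigenvalues of \eqref{eq:mep}. For a given pencil and generic $U_j,V_j$ the following holds.
\begin{enumerate}
\item[1)] Every nondegenerate $k$-fold point is a simple eigenvalue.
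\item[2)] If $\dim\Sigma_j\le k-j$ for $j=1,\ldots,k$, then \eqref{eq:mep} has finitely many eigenvalues in $\CC^k$.
\end{enumerate}
\end{theorem}

\begin{proof}
The matrix $T_j$ represents multiplication by $M+tB$ on $(\CC[t]/t^j)^n$. By the Smith form its kernel has dimension $\sum_i\min(\kappa_i,j)$, where $\kappa_i\le\infty$ are the partial multiplicities at $t=0$. Thus $\rank T_j\le j(n-1)$ exactly on $\Sigma_j$, which proves the first claim.

In 1) there are finitely many points, and at each of them simplicity is a Zariski open condition on the matrices $U_j,V_j$. One suitable choice for each point is therefore enough. In the coordinates \eqref{eq:schur}, the rows and columns of $T_j$ that come from $D$ form a nonsingular submatrix of size $j(n-1)$. Its Schur complement is the lower triangular Toeplitz matrix with first column $(s_0,\ldots,s_{j-1})^T$. We border this submatrix by the last of the remaining rows and the first of the remaining columns. The resulting determinant is $\pm(\det D(0))^js_{j-1}$, and these $k$ functions have a nonsingular Jacobian.

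For 2), suppose that all components of the zero set of the first $j-1$ determinants have dimension $k-j+1$. Each component contains a point outside $\Sigma_j$. For generic $U_j,V_j$ the $j$th determinant is nonzero at these points, so it lowers the dimension by one. The claim follows by induction.
\end{proof}

The assumption in 2) holds for generic pencils. Indeed, for nonsingular $B$ the homogeneous equations $c_0=\cdots=c_{n-1}=0$ say that $B^{-1}M$ is nilpotent, which has codimension $n$ in $M$. The first $j$ equations therefore define a set of codimension $j$. A count of fibre dimensions over the space of data gives $\dim\Sigma_j\le k-j$.

\subsection{Lower bound}

\begin{theorem}\label{thm:lower}
Let $W_1,\ldots,W_k$ be affine matrices of sizes $m_1\le\cdots\le m_k$. Suppose that a nondegenerate $k$-fold point for the data $(A_0,B_0)$ is a simple eigenvalue of the problem $W_jx_j=0$, $j=1,\ldots,k$. Suppose also that all nearby $k$-fold points for nearby $(A,B)$ are eigenvalues.
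\begin{enumerate}
\item[1)] We have $m_j\ge j(n-1)+1$ for $j=1,\ldots,k$.
\item[2)] If instead $B=B_0$ is fixed and only $A$ varies, then $m_j\ge j(n-k)+1$.
\end{enumerate}
\end{theorem}

\begin{proof}
As functions of the data and the parameters, the determinants vanish locally on the manifold $s_0=\cdots=s_{k-1}=0$. At the given point we thus have
\[
d(\det W_l)=\sum_{i=0}^{k-1}\varphi_{li}\,ds_i,
\]
and simplicity implies that the matrix $(\varphi_{li})$ is nonsingular. Define the \emph{order} of row $l$ as the largest $r$ with $\varphi_{l,r-1}\ne0$. The first $j$ rows are independent, so one of them has order at least $j$. It is enough to show that an equation of order $r$ has size at least $r(n-1)+1$ in 1), and at least $r(n-k)+1$ in 2).

We fix the parameters and write $P(t)=M+tB$ at the given point. Put
\[
x(t)=\begin{bmatrix}1\\-D^{-1}v\end{bmatrix},\qquad
y(t)=\begin{bmatrix}1\\-D^{-T}u\end{bmatrix},
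\]
so that $Px\equiv0$ and $y^TP\equiv0$ modulo $t^k$. For a perturbation $E(t)$ of $P(t)$ let $\sigma=y^TEx$, and let $p$ and $q$ consist of the last $n-1$ components of $Ex$ and $E^Ty$. The perturbed Schur complement is
\[
s+\sigma-q^TD^{-1}p+\mathcal O(\|E\|^3).
\]
The subspace in Lemma~\ref{lem:hess} is therefore given by $\sigma\equiv0$ modulo $t^k$. The quadratic form for row $l$ is a nonzero multiple of
\begin{equation}\label{eq:form}
\sum_{i<r}\varphi_{li}\,[t^i]\big(q^TD^{-1}p\big),
\end{equation}
where $[t^i]$ denotes the coefficient of $t^i$. As a bilinear form in the first $r$ coefficients of $p$ and $q$, it has a block antitriangular matrix with the nonsingular blocks $\varphi_{l,r-1}D(0)^{-1}$ on the antidiagonal.

For 1) we show that $(\sigma,p,q)$ takes all values modulo $t^k$ as $E$ ranges over linear pencils. This is clear if $E$ ranges over all matrices with entries in $\CC[t]/t^k$. Matrices of the form $PHP$ contribute nothing, so it suffices that they span all matrices together with the linear pencils. Suppose that a functional
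\[
E\mapsto[t^{k-1}]\tr(\Psi E),\qquad\deg\Psi<k,
\]
annihilates both kinds of matrices. Then the coefficients of $t^{k-1}$ and $t^{k-2}$ in $\Psi$ vanish, and $P\Psi P\equiv0$ modulo $t^k$. Since $\deg P\Psi P<k$, we get $P\Psi P=0$, and $\Psi=0$ because $P$ is regular.

Consequently the differentials $ds_i$ are independent in the directions of the data, and \eqref{eq:form} has rank $2r(n-1)$ on the subspace $\sigma\equiv0$. Lemma~\ref{lem:hess} gives 1).

In 2) the perturbation $E$ is constant. In our normal form,
\[
x=y=(1,-t,\ldots,(-t)^{k-1},0,\ldots,0)^T .
\]
Varying the first row of $E$ shows that the $ds_i$ are still independent. Now let $E$ have zero diagonal blocks with respect to $P_1\oplus P_2$. Then $\sigma=0$. The last $n-k$ components of $p$ and $q$ are arbitrary polynomials of degree less than $k$, and the other components vanish. Since $D$ is block diagonal, \eqref{eq:form} has rank at least $2r(n-k)$, and Lemma~\ref{lem:hess} gives 2).
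\end{proof}

\begin{remark}\rm
Following the idea of the MFRD, consider the $k$ equations $(M+(j-1)\delta B)x_j=0$ of size $n$. The divided differences of their determinants are analytic in $\delta$ and reduce to $c_0,\ldots,c_{k-1}$ at $\delta=0$. For small $\delta\ne0$, the implicit function theorem gives a simple eigenvalue within $\mathcal O(\delta)$ of each nondegenerate $k$-fold point. The operator determinants have size $n^k$. By Theorems~\ref{thm:upper} and~\ref{thm:lower}, their minimal size for an exact affine formulation with simple eigenvalues is
\[
\prod_{j=1}^k\big(j(n-1)+1\big)\sim k!\,n^k\qquad(n\to\infty).
\]
\end{remark}

\section{Applications}\label{sec:app}

\subsection{2D-eigenvalue problem}

In the 2D-eigenvalue problem \cite{SLB} the matrices are Hermitian and only real points are wanted. This does not allow a smaller affine formulation.

\begin{corollary}\label{cor:herm}
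Let $A_0,B_0,C$ be Hermitian and let $(\lambda_0,\mu_0)$ be a real ZGV point. Theorem~\ref{thm:main} remains true if $W_1,W_2$ are real-affine in Hermitian $A,B$, and condition a) is imposed only at real ZGV points of Hermitian pencils.
\end{corollary}

\begin{proof}
The Hermitian matrices are a real form of $\CC^{n\times n}$, so $W_1$ and $W_2$ have unique complex-affine extensions. The polynomials $c_0$ and $c_1$ in $(A,B,\lambda,\mu)$ are real for Hermitian data and real parameters. Their differentials are independent at the given point. Their common zero set is therefore locally the complexification of its real points. An analytic function that vanishes at those points vanishes on the whole set, so a) holds in full.
\end{proof}

Real symmetric matrices need a different argument. The left and right null vectors coincide, and the dimension count in Lemma~\ref{lem:sub} gives only $n$. The following theorem is proved in the appendix.

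\begin{theorem}\label{thm:sym}
Let $A_0,B_0,C$ be real symmetric, let $(\lambda_0,\mu_0)$ be a real ZGV point, and let $W_1,W_2$ be affine in real symmetric $A,B$. Suppose that a) holds at real ZGV points of real symmetric pencils, and that $(\lambda_0,\mu_0)$ is a simple eigenvalue of \eqref{eq:2ep}. Then $m_2\ge2n-1$.
\end{theorem}

The matrices $W_1$ and $W_2$ need not be real or symmetric.

\subsection{Double eigenvalue problem}

In the double eigenvalue problem \cite{JKM,MP} we have $B=I$, so $B$ is no longer part of the data. By part 2) of Theorem~\ref{thm:lower}, an exact formulation that is affine in $A$ and has simple eigenvalues still needs $m_2\ge2n-3$. The same bound applies to any fixed $B$. Arbitrary preprocessing of $B$ and $C$ can thus save at most two rows and columns.

\begin{example}\rm
Let $B=I$ and $W_1=M$. For $n=2$ we can take $W_2=\tr M=c_1$. For $n=3$ we can take $W_2=(\tr M)I-M$, whose determinant is $c_1c_2-c_0$. In both cases the nondegenerate double points are simple eigenvalues and $W_2$ has size $2n-3$. For $n\ge4$ we do not determine which of the values $2n-3$, $2n-2$, $2n-1$ is optimal when $B$ is fixed.
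\end{example}

\subsection{ZGV points for quadratic eigenvalue problems}

For the waveguide problems in \cite{KPGP} we put
\[
M=\lambda^2L_2+\lambda L_1+L_0+\mu C,\qquad B=2\lambda L_2+L_1,
\]
where $\mu$ is the squared frequency. The ZGV points are described by the same conditions on $M$, $B$ and $C$ as before. For fixed $L_2$, $C$, $\lambda$ and $\mu$, the map $(L_0,L_1)\mapsto(M,B)$ is an affine bijection. Theorem~\ref{thm:main} thus holds, with the same proof, for exact 2EPs that are affine in $L_0$ and $L_1$. This includes quadratic 2EPs.

\section{Conclusions}

Among exact 2EPs that are affine in $A$ and $B$, the projected problem of \cite{P} has minimal size. Its second equation is unique in the sense of Theorem~\ref{thm:main}. The MFRD can therefore use a smaller problem only because it is approximate. Hermitian structure does not lower the bound. Neither does real symmetric structure when the ZGV points are required to be simple eigenvalues. Under the same requirement, \eqref{eq:mep} is a minimal affine formulation for nondegenerate $k$-fold points.

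These bounds concern the size of the multiparameter formulation. They do not rule out a later compression of the operator determinants, or methods that process the data nonlinearly.

\appendix
\section{Symmetric pencils}

\begin{proof}[Proof of Theorem~\ref{thm:sym}]
As in Corollary~\ref{cor:herm}, condition a) extends to complex symmetric pencils. We fix $(\lambda,\mu)=(\lambda_0,\mu_0)$. Let $\mathcal E$ be the space of complex symmetric pairs $(M,B)$, and put $Z_s=Z\cap\mathcal E$.

As in Theorem~\ref{thm:lower}, simplicity implies that one of the two equations has order two. We denote its matrix by $W$, its size by $m$, and its linear part in $(M,B)$ by $\mathcal L$. On an open subset of $Z_s$ we then have $\det W=0$ and $\partial_B\det W\ne0$. Put $\nu=n-1$ and suppose that $m\le2\nu$.

\emph{1) Notation.} Let $\DD=\CC[\varepsilon]/\varepsilon^2$ and identify $(M,B)$ with $M+\varepsilon B$. For $u,v\in\DD^n$ let $uv$ denote the linear form $E\mapsto[\varepsilon](u^TEv)$ on $\mathcal E$. This identifies $\mathcal E^*$ with the quadratic forms in $n$ variables over $\DD$. The kernel of $z\in Z_s$ is $\DD u$, where $u=x+\varepsilon w$ can be chosen analytic in $z$. The tangent space $\mathcal T$ of $Z_s$ is the annihilator of $\DD u^2$.

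A subscript $\tau$ denotes differentiation along $\tau\in\mathcal T$. From $zu_\tau=-\tau u$ we see that $\tau\mapsto u_\tau$ induces a surjection of $\mathcal T$ onto the space $\mathcal V=\DD^n/\DD u$ of complex dimension $2\nu$. Its kernel and the preimage of $\varepsilon\mathcal V$ are
\[
\mathcal T_*=\{E\in\mathcal E:Eu=0\},\qquad
\mathcal T_0=\{(M',B')\in\mathcal E:M'x=0,\ x^TB'x=0\}.
\]
They have codimensions $2\nu$ and $\nu$ in $\mathcal T$.

The dual of $\mathcal T_*$ is the space of quadratic forms in $\nu$ variables over $\DD$, with $\mathcal V$ as the space of linear forms. Multiplication by an element of $\mathcal V\setminus\varepsilon\mathcal V$ is injective. By polarization we obtain the following fact.
\begin{itemize}
\item[$(*)$] If $\mathcal P\subset\mathcal V$ is a complex subspace not contained in $\varepsilon\mathcal V$, then the squares of its elements span at least $\dim\mathcal P$ independent linear forms on $\mathcal T_*$.
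\end{itemize}

The matrix $W(z)$ has rank $m-1$. Let $\xi$ and $\eta$ be its analytic right and left null vectors, each with one fixed component equal to $1$. The form $\eta^T\mathcal L\xi$ is a nonzero multiple of $d(\det W)$. It annihilates $\mathcal T$ and involves $B$, so it is $u^2$ times a unit of $\DD$. Units of $\DD$ are squares, and after rescaling $u$ we have
\begin{equation}\label{eq:basic}
\eta^T\mathcal L\xi=u^2 .
\end{equation}
Since $W(z)\xi_\tau=-\mathcal L(\tau)\xi$, the space
\[
\mathcal T_\xi=\{\tau\in\mathcal T:\mathcal L(\tau)\xi=0\}=\{\tau\in\mathcal T:\xi_\tau=0\}
\]
has codimension $a\le m-1$ in $\mathcal T$. We define $\mathcal T_\eta$ in the same way and denote its codimension by $b\le m-1$. Finally, let
\[
\mathcal T_1=\{\tau\in\mathcal T:\eta_\tau^T\mathcal L(\mathcal T_0)\xi=0\}.
\]
These three spaces are kernels of analytic families of linear maps. By moving $z$ slightly we may assume that their dimensions are locally constant. Each of their vectors then extends to an analytic vector field with values in the same spaces.

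\emph{2) Both null vectors determine $x$ to first order.} Differentiating \eqref{eq:basic} twice along a field $\tau$ in $\mathcal T_\xi$ gives
\[
\eta_{\tau\tau}^T\mathcal L\xi=2u_\tau^2+2uu_{\tau\tau}.
\]
Hence $u_\tau^2$ vanishes on $\mathcal T_*\cap\mathcal T_\xi$. Let $\mathcal P$ be the image of $\mathcal T_\xi$ in $\mathcal V$. If $\mathcal P\not\subset\varepsilon\mathcal V$, then $(*)$ yields
\[
a=2\nu-\dim\mathcal P+\codim_{\mathcal T_*}(\mathcal T_*\cap\mathcal T_\xi)\ge2\nu,
\]
which contradicts $a\le m-1$. Thus $\mathcal T_\xi\subset\mathcal T_0$, and likewise $\mathcal T_\eta\subset\mathcal T_0$.

It follows that $K=\mathcal T_\xi\cap\mathcal T_\eta$ has codimension at most $a+b-\nu$ in $\mathcal T$. The identity
\begin{equation}\label{eq:first}
\eta_\tau^T\mathcal L\xi+\eta^T\mathcal L\xi_\tau=2uu_\tau,\qquad\tau\in\mathcal T,
\end{equation}
shows that all forms $uu_\tau$ vanish on $K$. Together with $\DD u^2$ they span $u\DD^n$. Therefore $K\subset\mathcal T_*$ and
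\begin{equation}\label{eq:K}
\codim_{\mathcal T_*}K\le a+b-3\nu .
\end{equation}

\emph{3) Further forms that vanish on $K$.} The space $\mathcal L(\mathcal T_0)\xi$ has dimension $a-\nu$. Thus $\mathcal T_1$ has codimension at most $a-\nu<\nu$ in $\mathcal T$, and $\mathcal T_1\not\subset\mathcal T_0$.

The annihilator of $\mathcal T_0$ is $u(\CC u+\varepsilon\DD^n)$. By \eqref{eq:first}, for $\tau\in\mathcal T_1$ we can write
\[
\eta_\tau^T\mathcal L\xi=2ur,\qquad
\eta^T\mathcal L\xi_\tau=2uv,\qquad
r+v=u_\tau,\qquad r\in\CC u+\varepsilon\DD^n .
\]
The vectors $r$ and $v$ are unique, linear in $\tau$, and analytic in $z$. We differentiate the first two identities along a field $\tau$ in $\mathcal T_1$ and restrict the resulting forms to $K$. This gives
\[
2u_\tau r=\eta_\tau^T\mathcal L\xi_\tau=2u_\tau v\quad\text{on }K.
\]
Hence $v^2-r^2=u_\tau(v-r)$ vanishes on $K$. As $r^2\in u\DD^n$, the form $v^2$ vanishes on $K$ as well.

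Let $\mathcal P_1$ be the image of $v(\mathcal T_1)$ in $\mathcal V$. The classes of $v$ and $u_\tau$ agree modulo $\varepsilon\mathcal V$, so $\mathcal P_1\not\subset\varepsilon\mathcal V$. By $(*)$ and \eqref{eq:K},
\begin{equation}\label{eq:P1}
\dim\mathcal P_1\le a+b-3\nu .
\end{equation}

\emph{4) The contradiction.} The class of $v$ in $\mathcal V$ is zero exactly when $2uv=\eta^T\mathcal L\xi_\tau$ vanishes on $\mathcal T$. Thus $\dim\mathcal P_1$ is the rank on $\mathcal T\times\mathcal T_1$ of the bilinear form
\[
(\sigma,\tau)\mapsto\eta^T\mathcal L(\sigma)\xi_\tau=-\eta_\sigma^TW(z)\xi_\tau .
\]
The matrix $W(z)$ defines a nondegenerate pairing of $\CC^m/\CC\eta$ with $\CC^m/\CC\xi$. The maps $\sigma\mapsto\eta_\sigma$ and $\tau\mapsto\xi_\tau$ into these spaces have ranks $b$ and $a$. By Sylvester's inequality the form has rank at least $a+b-(m-1)$ on $\mathcal T\times\mathcal T$. Restricting $\tau$ to $\mathcal T_1$ lowers the rank by at most $a-\nu$, so
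\[
\dim\mathcal P_1\ge b+\nu-m+1 .
\]
Together with \eqref{eq:P1} this gives $4\nu+1\le a+m\le2m-1$, which contradicts $m\le2\nu$. Hence $m\ge2\nu+1=2n-1$.
\end{proof}

\end{document}
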